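\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\tp}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large\sc Topological Limits of Principal Component Analysis\\ for Longitudinal Data on Manifolds}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sf ABSTRACT}\end{center}
\noindent
Principal component analysis for longitudinal data on a manifold maps each observation to a vector space, truncates a Karhunen--Lo\`eve expansion there, and maps the result back. We determine how many components this requires when the trajectories spread over a closed manifold. The answer is topological. If $\pi_q$ is the first nontrivial homotopy group of the manifold, then every bounded transformation with a continuous map back leaves a residual variance of order at least $K^{-q}$ after $K$ components, however smooth the trajectories are. On every closed manifold we construct a transformation that attains this order. For the Riemannian logarithm we find the asymptotics of the eigenvalues, including the constant. They decay like $k^{-2}$ on the rotation group and like $k^{-d-1}$ on the $d$-sphere, and these orders are optimal, whereas on an ellipsoid the logarithm is suboptimal. For sufficiently smooth trajectories it follows that extrinsic principal components eventually give better recovery than Riemannian ones, even in geodesic distance. This reverses the ordering reported for concentrated data.

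\medskip
\noindent KEYWORDS:\quad Cut Locus, Data on Spheres, Dimension Reduction, Functional Data Analysis, Homotopy Group, Weyl Law.

\section{Introduction}

Functional principal component analysis (FPCA) is useful because a few components often describe a random curve well. In a linear space, smoothness guarantees this: for curves with $r$ bounded derivatives, the variance left after $K$ components is $O(K^{-2r})$. For curves on a Riemannian manifold, Dai \& M\"uller (2018) proposed to apply FPCA to the logarithms of the data at the Fr\'echet mean curve and to return to the manifold by the exponential map. Dai, Lin \& M\"uller (2018) made this Riemannian FPCA available for sparse longitudinal data, building on Yao, M\"uller \& Wang (2005). They obtained the Euclidean rates for the mean and covariance. In simulations on $\Sp^2$ and SO(3), their method recovered trajectories better than FPCA in the ambient space.

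Later work removed the ambient space from the construction (Lin \& Yao, 2019; Shao, Lin \& Yao, 2022) and established minimax rates for the mean, covariance and components (Chang \& Hu, 2026). This theory keeps the trajectories off the cut locus of the mean, usually by a fixed margin, and where a rate of eigenvalue decay is needed it is assumed. It leaves open whether the representation being estimated is parsimonious once the data occupy the whole manifold, as orientations, phases and directions can. If it is not, one would like to know whether the logarithm is at fault, or whether every method of this kind has the same defect.

We answer these questions in three steps.

(1) We find the best order of the residual variance over all transformations that act on one observation at a time and have a continuous map back to the manifold. It is $K^{-q}$, where $q$ is the degree of the first nontrivial homotopy group (Theorem~\ref{thm:top}). It does not depend on the metric, and it cannot be improved by adding coordinates or by assuming smoother trajectories.

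(2) We prove Weyl laws for the eigenvalues of Riemannian FPCA, on an arbitrary closed manifold (Theorem~\ref{thm:weyl}) and on spheres (Theorem~\ref{thm:sphere}). The constants measure the traffic of trajectories through or past the cut locus.

(3) We transfer the lower bounds to geodesic recovery error, also for scores predicted from longitudinal visits, and show that extrinsic FPCA is not subject to them (Theorem~\ref{thm:rec}).

Topological obstructions to continuous encodings are known in machine learning (Zhou et al., 2019; Batson et al., 2021). Kvalheim \& Sontag (2024) showed that for single points the damage can be confined to a set of arbitrarily small measure. Our results show that for curves it has an unavoidable polynomial cost. The effect of jumps on Karhunen--Lo\`eve approximation of scalar signals was studied by Cohen \& d'Ales (1997), and the spectrum of clipped noise (Van Vleck \& Middleton, 1966) is a scalar relative of our computation on spheres. Eigenvalue asymptotics for kernels with a given diagonal singularity go back to Widom (1963) and Birman \& Solomyak (1970).

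For the lower bound, we show that the set where the transformation oscillates must meet every noncontractible $q$-sphere. This step uses local averaging as in Brezis \& Nirenberg (1995) and random translation as in Federer \& Fleming (1960). We then turn the oscillation in space into many nearly uncorrelated directions in time. The matching construction places all singularities on a dual skeleton, a device from the theory of Sobolev maps (Bethuel, 1991).

\section{Methodology}

\subsection{Statistical Model}

Let $\T=[0,1]$ and let $X$ be a random process on $\T$ with continuous paths in $\M$. Throughout we assume the following.
\begin{itemize}
\item[(M0)] $\M$ is a compact, connected, smooth submanifold of $\R^D$ without boundary, of dimension $d\ge1$, with the induced metric and geodesic distance $\dM$.
\end{itemize}
By Nash's theorem this covers every closed connected Riemannian manifold. We write $\Pi$ for a nearest-point map from $\R^D$ to $\M$, which is smooth near $\M$. Define
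\[
q=\min\{j\ge1:\pi_j(\M)\ne0\},
\]
the smallest $j$ for which some continuous map $\Sp^j\to\M$ is not homotopic to a constant. The Hurewicz theorem gives $1\le q\le d$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $K$, on a scale $h$, or on time points.

Two conditions express that the trajectories spread over $\M$.
\begin{itemize}
\item[(D0)] For each $t$, $X(t)$ has a density with respect to volume that lies between $c$ and $C$.
\item[(D1)] For $s\ne t$, the conditional law $P_{s|t}(\cdot\mid x)$ of $X(s)$ given $X(t)=x$ has a version with
\[
\|P_{s|t}(\cdot\mid x)-P_{s|t}(\cdot\mid y)\|_{\rm TV}\le C\,\dM(x,y)/|s-t|.
\]
\end{itemize}
Condition (D1) says that an uncertain velocity blurs a small difference in position. Some condition of this kind is needed to exclude, for example, paths that are constant in time. Upper bounds use smoothness of an integer order $r\ge1$.
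\begin{itemize}
\item[(S$_r$)] The paths of $X$ are $C^r$, and their derivatives up to order $r$ are bounded by $C$.
\end{itemize}

\subsection{Linearizations and Truncated Representations}

A \emph{linearization} consists of a bounded Borel map $(t,x)\mapsto F_t(x)\in\R^n$, for any finite $n$, and maps $G_t:\R^n\to\M$ that are equicontinuous on bounded sets, such that
\[
G_t(F_t(x))=x\qquad\text{for every $t$ and almost every $x$.}
\]
Since $F_t$ acts on one observation at a time, it can be applied to sparse visits. Continuity of $G_t$ ensures that fitted values move continuously with the scores.

Let $L(t)=F_t(X(t))$ have covariance function $\Gamma$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenfunctions $\phi_k$ and scores $\xi_k$. The truncated process and its residual variance are
\[
L_K=\E L+\sum_{k\le K}\xi_k\phi_k,\qquad R_K=\E\int_\T|L(t)-L_K(t)|^2dt=\sum_{k>K}\lambda_k,
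\]
and the fitted trajectory is $X_K(t)=G_t(L_K(t))$. No affine space of curves of dimension $K$ approximates $L$ with mean squared error below $R_K$. The fraction of variance explained criterion with threshold $\gamma\in(0,1)$ selects $K^*(\gamma)=\min\{K:R_K\le(1-\gamma)R_0\}$.

The \emph{logarithmic linearization} along a measurable curve $\mu$ has $F_t=\Log_{\mu(t)}$, with values in $\R^D$. Its map $G_t$ is the orthogonal projection onto $T_{\mu(t)}\M$ followed by $\Exp_{\mu(t)}$. On the cut locus, which has volume zero, $\Log$ denotes any Borel choice of a minimizing initial velocity. Riemannian FPCA is the case where $\mu(t)$ minimizes $p\mapsto\E\dM^2(p,X(t))$. Under (D0), differentiation at the minimum then gives $\E L(t)=0$.

\emph{Extrinsic FPCA} truncates the expansion of $X$ itself in $\R^D$ and applies $\Pi$. We denote the result by $X_K^{\rm ext}$. This is not a linearization, because $\Pi$ is discontinuous far from $\M$. Neither is unrolling (Jupp \& Kent, 1987), which uses the whole path.

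\section{Asymptotic Properties}

Our main result gives the best order that a linearization can achieve.

\begin{thm}\label{thm:top}
(a) Under (D0) and (D1), every linearization satisfies, for some $c>0$,
\[
R_K\ge cK^{-q}\qquad\text{for all }K\ge1.
\]
(b) There is a linearization that depends only on $\M$, with $F$ and $G$ independent of $t$ and $G$ smooth and Lipschitz, such that
\[
R_K\le CK^{-q}
\]
for every process satisfying (D0) and (S$_r$) with $r>q/2$. If (D1) also holds, its eigenvalues satisfy $\lambda_k\asymp k^{-q-1}$.
\end{thm}

Since $R_K$ is a minimum of expected squared distances, part (a) persists when only a subpopulation of positive probability satisfies (D0) and (D1). The theorem has two direct consequences for practice.

\begin{cor}\label{cor}
Under (D0) and (D1), every linearization has $K^*(\gamma)\ge c(1-\gamma)^{-1/q}$, and its covariance function is not $C^q$ on $\T^2$.
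\end{cor}

On $\Sp^2$ and SO(3) the covariance is therefore never twice continuously differentiable for such data. This is the smoothness behind the usual second-order bias bound for local linear covariance smoothers (Zhang \& Wang, 2016; Dai, Lin \& M\"uller, 2018, Theorem 2).

For the logarithmic linearization we can identify the limit of the rescaled eigenvalues. We use the following conditions.
\begin{itemize}
\item[(D2)] For $s\ne t$, the pair $(X(s),X(t))$ has a density bounded by $C|s-t|^{-d}$.
\item[(C0)] For some $t_0$, some point is joined to $\mu(t_0)$ by exactly two minimizing geodesics, and neither has conjugate endpoints.
\end{itemize}

\begin{thm}\label{thm:weyl}
Assume (D0), (D2) and (S$_1$), and let $L(t)=\Log_{\mu(t)}X(t)$ for a Lipschitz curve $\mu$. Almost surely, $L$ agrees almost everywhere with a function of bounded variation. Its jumps $\Delta L(\tau)$ have a bounded matrix intensity $J$, in the sense that
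\[
\E\sum_{\tau\in I}\Delta L(\tau)\Delta L(\tau)^\tp=\int_IJ(t)\,dt
\]
for all intervals $I\subset(0,1)$, and
\begin{equation}\label{eq:weyl}
\lim_{k\to\infty}k^2\lambda_k=\Big\{\frac1\pi\int_\T\tr\big(J(t)^{1/2}\big)\,dt\Big\}^2.
\end{equation}
If (D1) also holds, the limit is positive whenever $q=1$ or (C0) holds.
\end{thm}

No regularity of the cut locus is assumed in \eqref{eq:weyl}. On a simply connected manifold satisfying (C0), Theorems~\ref{thm:top} and~\ref{thm:weyl} show that the logarithm is suboptimal by a power of $K$.

On a round sphere of dimension $d\ge2$ the cut locus is a single point and the limit in \eqref{eq:weyl} is zero. The spectrum is then governed by paths that narrowly miss the antipode of $\mu$.
\begin{itemize}
\item[(D3)] For each $t$, the pair $(X(t),\dot X(t))$ has a continuous density $f_t(x,v)$ with respect to volume in $x$ and Lebesgue measure in $v\in T_x\M$.
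\end{itemize}

\begin{thm}\label{thm:sphere}
Let $\M=\Sp^d$ be the unit sphere and let $L(t)=\Log_{\mu(t)}X(t)$ for a $C^{d+1}$ curve $\mu$. Under (D0), (D2), (D3) and (S$_{d+1}$),
\[
\lim_{k\to\infty}k^{d+1}\lambda_k=\Big\{\frac1\pi\int_\T\tr\big(J(t)^{1/(d+1)}\big)\,dt\Big\}^{d+1}>0,
\]
where $J(t)$ is the operator on $\mu(t)^\perp$ given by
\begin{equation}\label{eq:J}
J(t)=\frac{2^d\pi^{(d+3)/2}z_d^3}{d!}\int_{\mu(t)^\perp}|w|^d\Big(I+d\,\frac{ww^\tp}{|w|^2}\Big)f_t\big(-\mu(t),\,w-\dot\mu(t)\big)\,dw
\end{equation}
and $z_d$ is the value of Euler's gamma function at $(d+1)/2$.
\end{thm}

The variable $w$ is the velocity relative to the moving antipode. Higher derivatives of the paths do not affect the limit.

An error in the tangent space need not be an error on the manifold, since $\Exp$ is not injective. The last result shows that the obstruction survives the return to $\M$. For a fitted process $\tilde X$, let
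\[
\mathrm{RMISE}(\tilde X)=\Big\{\E\int_\T\dM^2(X(t),\tilde X(t))\,dt\Big\}^{1/2}.
\]

\begin{thm}\label{thm:rec}
Assume (D0) and (D1), and consider Riemannian FPCA.

(a) Let $\tilde X_K(t)=\Exp_{\mu(t)}\sum_{k\le K}\tilde\xi_k\phi_k(t)$, where the $\tilde\xi_k$ are any random variables with $\E\tilde\xi_k^2\le\lambda_k$. Then
\[
\mathrm{RMISE}(\tilde X_K)\ge\frac{R_K}{2\diam\M}\ge cK^{-q}.
\]

(b) Suppose that Theorem~\ref{thm:weyl} applies with a positive limit, and that no minimizing geodesic of $\M$ has conjugate endpoints. Then $\mathrm{RMISE}(X_K)\asymp K^{-1/2}$.

(c) Under (S$_r$), $\mathrm{RMISE}(X_K^{\rm ext})\le CK^{-r}$.
\end{thm}

Part (a) covers the exact scores, and also their conditional expectations and best linear predictors given any number of noisy visits. On every closed manifold, extrinsic truncation is therefore better by a power of $K$ when $r>q$. Part (b) covers SO(3), real projective spaces and flat tori, where one derivative already suffices for this conclusion. On spheres with $d\ge2$ our results place $\mathrm{RMISE}(X_K)$ between the orders $K^{-d}$ and $K^{-d/2}$, and we do not determine its exact order.

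These statements concern population truncation error for large $K$. They do not conflict with the advantage of Riemannian FPCA found for a few components and concentrated data. They also do not apply to compositional data confined to an orthant, for which (D0) fails.

\section{Examples}

\subsection{Random Geodesics}

The conditions hold on every $\M$ for the manifold version of the random intercept and slope model, $X(t)=\Exp_U(tV)$. Let $(U,V)$ have a smooth density $f_0(x,v)$ that is positive at $v=0$ and vanishes for $|v|\ge a$, where $a$ is less than the injectivity radius. The geodesic flow preserves the reference measure in (D3), so $f_t$ has the same properties, uniformly in $t$. This gives (D0), (D3) and (S$_r$) for all $r$.

Given $X(t)=x$, the density of $X(s)$ at $y$ is
\[
|s-t|^{-d}f_t\big(x,(s-t)^{-1}\Log_xy\big)
\]
times a smooth factor. It is supported on $\dM(x,y)\le a|s-t|$, and its gradient in $x$ is $O(|s-t|^{-d-1})$. This gives (D1) and (D2). The lower bound thus applies already to a family of curves with $2d$ parameters.

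The phenomenon does not come from an ill-behaved mean. On $\Sp^2$, let a fraction $1-\epsilon$ of the subjects stay in a small cap around $p$, with a smooth density invariant under rotations about $p$. For the others, let $U$ be uniform and let $V$ have a fixed isotropic density as above, with $\E|V|^2=\sigma^2$. The second group is uniform at all times and adds a constant to the Fr\'echet function. Hence $\mu\equiv p$ is the unique mean, and the Hessian there is positive definite. Formula \eqref{eq:J} gives $J=(\pi^3\epsilon\sigma^2/8)I$, so that
\[
\lambda_k\sim\epsilon\sigma^2k^{-3}.
\]
By Taylor's theorem, the extrinsic residual variance after $3j$ components is at most $(a^j/j!)^2$.

\subsection{Common Manifolds}

Table~\ref{tab} collects the orders for smooth $X$ and $\mu$ under (D0)--(D3).

\begin{table}[ht]
\centering
\caption{Order of $\lambda_k$ for the logarithm and for the linearization of Theorem~\ref{thm:top}(b).}\label{tab}
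\medskip
\begin{tabular}{lccc}
$\M$ & $q$ & Logarithm & Optimal\\\hline
SO(3), real projective spaces, flat tori & 1 & $k^{-2}$ & $k^{-2}$\\
$\Sp^d$ & $d$ & $k^{-d-1}$ & $k^{-d-1}$\\
Planar shape spaces $\mathbb{CP}^m$ & 2 & $k^{-3}$ & $k^{-3}$\\
Triaxial ellipsoid, $\mu$ not umbilic & 2 & $k^{-2}$ & $k^{-3}$
\end{tabular}
\end{table}

On the ellipsoid the cut locus is an arc whose interior points satisfy (C0) (Itoh \& Kiyohara, 2004). On $\mathbb{CP}^m$, take unit representatives and put $z=\langle x,p\rangle$. Then $\Log_px$ is represented by
\[
\frac{\arccos|z|}{(1-|z|^2)^{1/2}}\Big(\frac{\bar z}{|z|}x-|z|p\Big).
\]
Lemma~\ref{lem:approx} below applies with $\delta=|z|$ and $\beta=2$, and its bound matches Theorem~\ref{thm:top}(a).

\section*{Appendix}

\subsection*{Proofs of Main Results}

The lemmas used here are stated and proved in the next subsection. We write $\hat\psi(\omega)=\int\psi(u)e^{-i\omega u}du$ and
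\[
L_{t,h}(\psi)=\int\psi(u)L(t+hu)\,du
\]
whenever $t+h\,\mathrm{supp}\,\psi\subset\T$.

\begin{proof}[Proof of Theorem~\ref{thm:top}]
For (a), Lemma~\ref{lem:osc} verifies the hypothesis of Lemma~\ref{lem:lower} with $\beta=q$.

For (b), fix a smooth triangulation of $\M$. Its barycentric coordinates $b_v$, one for each vertex $v$, are Lipschitz functions on $\M$. Order their values as $b_{(1)}\ge b_{(2)}\ge\cdots$ and put
\[
\delta(x)=b_{(1)}(x)-b_{(q+1)}(x).
\]
This function is Lipschitz. In a $d$-simplex, $\delta\le\rho$ forces $q+1$ of the $d+1$ coordinates to lie within $\rho$ of each other. These are $q$ independent linear constraints, so $\vol\{\delta\le\rho\}\le C\rho^q$.

For $\delta(x)>0$, let $\varrho(x)$ be the point whose barycentric coordinates are proportional to $(b_v(x)-b_{(q+1)}(x))_+$. It lies in the smallest simplex containing $x$ and has at most $q$ nonzero coordinates, so it belongs to the $(q-1)$-skeleton. The normalizing sum is at least $\delta(x)$. Hence the coordinates of $\varrho(x)$ and $\varrho(y)$ differ by at most $C\dM(x,y)/\delta(x)$.

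As $\pi_j(\M)=0$ for $j<q$, the $(q-1)$-skeleton contracts within $\M$ to a point $p_0$. Follow this homotopy from $p_0$ to $\varrho(x)$, and then the straight segment from $\varrho(x)$ to $x$. This defines paths $H(x,\cdot):[0,1]\to\M$ from $p_0$ to $x$. By uniform continuity of the homotopy and of the triangulation, for each $\varepsilon>0$ there is $\eta>0$ such that
\begin{equation}\label{eq:H}
|H(x,u)-H(y,u')|\le\varepsilon\quad\text{if }\dM(x,y)\le\eta\delta(x)\text{ and }|u-u'|\le\eta.
\end{equation}

Fix $\varepsilon$ so small that $\Pi$ is smooth within distance $12\varepsilon$ of $\M$. Decreasing $\eta$ if necessary, take a Whitney partition of unity $(\chi_l)$ on $\{\delta>0\}$ (H\"ormander, 1983, Section 1.4). Thus $\chi_l$ is supported in a ball $B(x_l,\eta\delta(x_l))$, the supports have bounded overlap, and derivatives of order $i$ are $O(\delta^{-i})$. Fix an integer $N\ge1/\eta$ and set
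\[
y_j(x)=\Pi\Big(\sum_l\chi_l(x)H(x_l,j/N)\Big)\quad(0\le j<N),\qquad y_N(x)=x.
\]
Then $y_0=p_0$. By \eqref{eq:H}, $|y_j(x)-H(x,j/N)|\le2\varepsilon$, and so $|y_j-y_{j-1}|\le5\varepsilon$. Define
\[
F=(y_1-y_0,\dots,y_N-y_{N-1})\in\R^{DN}
\]
on $\{\delta>0\}$, and $F=0$ elsewhere. Its derivatives of order $i$ are $O(\delta^{-i})$.

Let $\kappa:\R^D\to\R^D$ be smooth and compactly supported, with $|\kappa|\le10\varepsilon$ and $\kappa(v)=v$ for $|v|\le5\varepsilon$. Define $G(v_1,\dots,v_N)=p_N$ by the recursion $p_j=\Pi(p_{j-1}+\kappa(v_j))$. This map is smooth and Lipschitz, and $G(F(x))=x$ when $\delta(x)>0$. Lemma~\ref{lem:approx} gives $R_K\le CK^{-q}$.

Finally, suppose $R_K\asymp K^{-q}$. Then $K\lambda_{2K}\le R_K$, and $AK\lambda_K\ge R_K-R_{AK}\ge cK^{-q}$ for a large fixed integer $A$. Hence $\lambda_k\asymp k^{-q-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
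The first claim restates Theorem~\ref{thm:top}(a). Suppose that $\Gamma$ is $C^q$. On an interval $I$ of length $h$, let $P_I(s,t)=O(1/h)$ be the kernel of the projection onto polynomials of degree at most $q$. The mean squared error of this projection applied to $L-\E L$ is
\[
\int_I\tr\Gamma(t,t)\,dt-\int_I\int_IP_I(s,t)\tr\Gamma(s,t)\,ds\,dt.
\]
This expression vanishes when $\Gamma$ is replaced by its Taylor polynomial of degree $q$. It is therefore $o(h^{q+1})$, uniformly in $I$. Summing over a partition gives $R_K=o(K^{-q})$, which contradicts Theorem~\ref{thm:top}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
We apply Lemma~\ref{lem:weyl} with $\beta=r=1$. In the notation of Lemma~\ref{lem:geo}, put $w_h(t)=\Omega_{Ch}(\mu(t),X(t))$, where $C$ bounds the speeds of $\mu$ and $X$. Then $|L(s)-L(t)|\le w_h(t)$ for $|s-t|\le h$. Moreover $w_h(t)$ is bounded, and $\E w_h(t)\le Ch$ by (D0) and Lemma~\ref{lem:geo}. For $|s-t|>h$ we use $\dM(X(s),X(t))\le C|s-t|$, condition (D2) and Lemma~\ref{lem:geo} to obtain
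\[
\E w_h(s)w_h(t)\le C|s-t|^{-d}\cdot h\cdot h|s-t|^{d-1}=Ch^2/|s-t|.
\]
This proves (W1).

Divide an open interval $I$ into $2^j$ equal parts and replace $L$ on each part by its value at the left endpoint. The resulting step function has expected variation at most $C|I|$, and its expected $L^1$ distance from $L$ is $O(2^{-j})$. Lower semicontinuity of the variation and Fatou's lemma show that the distributional derivative $DL$ is almost surely a measure, with $\E|DL|(I)\le C|I|$. As the jumps are bounded, $J$ exists and is bounded.

For (W2), let $\psi_1,\psi_2$ be as in Lemma~\ref{lem:weyl}. The functions $\Psi_i(u)=\int_u^\infty\psi_i$ have compact support, and
\[
L_{t,h}(\psi_i)=\int\Psi_i\big((\tau-t)/h\big)\,DL(d\tau).
\]
Write $h^{-1}L_{t,h}(\psi_1)L_{t,h}(\psi_2)^\tp$ as a double integral, and split it into the parts $\tau=\tau'$ and $\tau\ne\tau'$. The first part is a sum over jumps. Its expectation is $\int\Psi_1(u)\Psi_2(u)J(t+hu)\,du$, which converges in $L^1(dt)$ to
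\[
J(t)\int\Psi_1\Psi_2=\frac{J(t)}{2\pi}\int\hat\psi_1\overline{\hat\psi_2}\,\omega^{-2}d\omega.
\]
The $L^1(dt)$ norm of the second part is at most $C(|DL|\otimes|DL|)\{0<|\tau-\tau'|\le Ch\}$, which tends to zero almost surely. Because $L$ is bounded, the whole product and the first part both have $L^1(dt)$ norm at most $C|DL|((0,1))$, and hence so does the second part. Dominated convergence gives (W2), and \eqref{eq:weyl} follows.

A zero limit would give $R_K=o(1/K)$. For $q=1$ this is excluded by Theorem~\ref{thm:top}(a). Now assume (C0), with endpoint $x_0$. Near $(\mu(t_0),x_0)$, the inverse function theorem gives two smooth, distinct solutions $v_1,v_2$ of $\Exp_pv=x$. By compactness, $\Log_px$ is the shorter of the two on a smaller neighborhood. The gradient in $x$ of $|v_1|^2-|v_2|^2$ is twice the difference of the terminal velocities, so it is nonzero.

Thus, for $t$ in an interval containing $t_0$, the map $\Log_{\mu(t)}$ jumps by at least $c$ across a smooth piece of hypersurface of fixed size. Balls centered on this hypersurface verify the hypothesis of Lemma~\ref{lem:lower} with $\beta=1$. Hence $R_K\ge c/K$.
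\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
We apply Lemma~\ref{lem:weyl} with $\beta=d$ and $r=d+1$. Write $\mathbf n(y)=y/|y|$. The map $(p,x)\mapsto\Log_px$ is smooth for $x\ne-p$, and near $x=-p$ it is given by
\begin{equation}\label{eq:log}
\Log_px=(\pi-\arcsin|y|)\,\mathbf n(y),\qquad y=x-\langle x,p\rangle p.
\end{equation}
So Lemma~\ref{lem:approx} applies with $\delta(t,x)=\dM(x,-\mu(t))$. Since $r>d$, we have $\int_\M\min(1,h/\delta)^r\,dx\le Ch^d$. Conditions (D0) and (D2) then give
\[
\E w_h(s)w_h(t)\le C\min\big(h^d,\,h^{2d}|s-t|^{-d}\big),
\]
which implies (W1).

Fix $t\in(0,1)$ and $p=\mu(t)$. Write $X(t)=\Exp_{-p}(hb)$, and let $w$ be $\dot\mu(t)$ plus the parallel transport of $\dot X(t)$ to $-p$. The pair $(b,w)\in p^\perp\times p^\perp$ has a density $h^df^{(h)}$. Here $f^{(h)}$ is bounded uniformly in $h$, vanishes for $|w|>C$, and converges pointwise to $f_t(-p,w-\dot\mu(t))$. For fixed $b,w,u$, Taylor's theorem gives
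\[
X(t+hu)+\mu(t+hu)=h(b+uw)+O(h^2),
\]
with a nonrandom bound on the remainder. By \eqref{eq:log}, $L(t+hu)\to\pi\mathbf n(b+uw)$ if $b+uw\ne0$. Lemma~\ref{lem:approx} also gives $|L_{t,h}(\psi_i)|\le C\min(1,|b|^{-r})$. By dominated convergence,
\[
h^{-d}\,\E L_{t,h}(\psi_1)L_{t,h}(\psi_2)^\tp\to\pi^2\int\Big\{\int N_1(b)N_2(b)^\tp db\Big\}f_t(-p,w-\dot\mu(t))\,dw,
\]
where $N_i(b)=\int\psi_i(u)\mathbf n(b+uw)\,du$ is square integrable.

Since $\mathbf n=\nabla|\cdot|$, its Fourier transform away from the origin is $-ia_d\,\zeta|\zeta|^{-d-1}$, with $a_d=2^d\pi^{(d-1)/2}z_d$. Plancherel's theorem gives
\[
\int N_1N_2^\tp db=\frac{a_d^2}{(2\pi)^d}\int\hat\psi_1(-\zeta\cdot w)\,\overline{\hat\psi_2(-\zeta\cdot w)}\,\frac{\zeta\zeta^\tp}{|\zeta|^{2d+2}}\,d\zeta.
\]
Let $e=w/|w|$. By beta integrals, the integral of $\zeta\zeta^\tp|\zeta|^{-2d-2}$ over the hyperplane $\zeta\cdot e=s$ is
\[
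\kappa_d|s|^{-d-1}(I+d\,ee^\tp),\qquad\kappa_d=\pi^{(d-1)/2}z_d/(2\,d!).
\]
Substituting $\omega=-s|w|$, and with $Q$ as in Lemma~\ref{lem:weyl}, we obtain
\[
\int N_1N_2^\tp db=(2\pi)^{1-d}a_d^2\kappa_d\,|w|^d(I+d\,ee^\tp)\,Q(\psi_1,\psi_2).
\]
The product $\pi^2(2\pi)^{1-d}a_d^2\kappa_d$ is the constant in \eqref{eq:J}, so (W2) holds. By (D0) and the bound on the speed, $J(t)$ is bounded and positive definite on $p^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
(a) We have $\dM(\mu,X)=|L|$ and $\dM(\mu,\tilde X_K)\le|\sum_{k\le K}\tilde\xi_k\phi_k|$. Since $\E L=0$,
\[
R_K\le\E\int_\T\{\dM^2(\mu,X)-\dM^2(\mu,\tilde X_K)\}\,dt\le2\diam\M\cdot\E\int_\T\dM(X,\tilde X_K)\,dt.
\]
Now apply the Cauchy--Schwarz inequality and Theorem~\ref{thm:top}(a).

(b) The map $\Exp$ is Lipschitz on bounded sets and $\dM$ is bounded, so $\dM(X,X_K)\le C|L-L_K|$. With \eqref{eq:weyl} this gives the upper bound.

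For the lower bound, let $h=1/(AK)$ with $A$ large and fixed. Let $m_K(t)$ be the average of $L_K$ over $[t,t+h]$, and put
\[
V_K=\sup_t\frac1h\int_t^{t+h}|L_K(s)-m_K(t)|^2ds.
\]
Each $[t,t+h]$ lies in a cell of one of the two partitions of $\T$ with breakpoints in $2h\mathbb Z$ and in $h+2h\mathbb Z$. For either partition, let $P$ be the projection that removes the cell means. The covariance operator of $PL_K$ has rank at most $K$ and is dominated by $P\Gamma P$. Also $|PL(t)|\le Cw_{2h}(t)$, so (W1) gives
\[
\E\|PL_K\|^2\le K^{1/2}\|P\Gamma P\|_{\rm HS}\le CK^{1/2}h^{3/2}.
\]
Hence $\E V_K\le CA^{-1/2}$.

Choose $\eta>0$ so small that, with some probability $\alpha>0$, $L$ has a jump larger than $2\eta$ at a time $\tau\in(0,1)$. By the absence of conjugate endpoints and compactness, we may also require that $\Exp_p$ is injective within distance $2\eta$ of every minimizing vector. Then there is $\eta'>0$ such that
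\[
\dM(\Exp_pv,\Exp_{p'}v')\ge\eta'
\]
whenever $v$ is minimizing, $\dM(p,p')\le\eta'$ and $\eta/2\le|v-v'|\le3\eta/2$. Fix $A$ so that $\Pr(V_K>\eta^2/8)\le\alpha/4$.

The vector $L(\tau-)$ is minimizing from $\mu(\tau)$ to $X(\tau)$. The functions $m_K$ are continuous and converge to $L$ in $L^2$ almost surely. So on the jump event, for all large $K$, there is a time $t$ with $|m_K(t)-L(\tau-)|=\eta$ such that $\mu$ and $X$ stay within $\eta'/2$ of $\mu(\tau)$ and $X(\tau)$ on $[t,t+h]$. If also $V_K\le\eta^2/8$, then $|L_K-m_K(t)|\le\eta/2$ on at least half of that interval, and there $\dM(X,X_K)\ge\eta'/2$. For large $K$ all this happens with probability at least $\alpha/2$. Thus $\mathrm{RMISE}(X_K)^2\ge ch$.

(c) Piecewise Taylor approximation bounds the ambient residual variance by $CK^{-2r}$. For $x\in\M$ and $y\in\R^D$ we have $\dM(x,\Pi y)\le C|x-\Pi y|\le2C|x-y|$.
\end{proof}

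\subsection*{Technical Lemmas}

For $1\le\beta\le d$, say that a family of maps $F_t:\M\to\R^n$ \emph{oscillates in codimension $\beta$} if there are $c,h_0>0$ with the following property. For each $t$ and $h<h_0$, there are at least $ch^{\beta-d}$ disjoint geodesic balls $B$ of radius $h$ such that
\[
\min_{a\in\R^n}\frac1{\vol B}\int_B|F_t(x)-a|^2dx\ge c.
\]

\begin{lem}\label{lem:osc}
Every linearization oscillates in codimension $q$.
\end{lem}

\begin{proof}
We drop the index $t$, as all constants are uniform by equicontinuity. Let $\bar F(x)$ be the average of $F$ over $B(x,h)$. It is continuous in $x$. Let $Z$ be the set of $x$ for which the average of $|F-\bar F(x)|^2$ over $B(x,h)$ exceeds $\varepsilon$.

If $x\notin Z$, some $y\in B(x,h)$ has $G(F(y))=y$ and $|F(y)-\bar F(x)|^2\le\varepsilon$. For $\varepsilon$ and $h_0$ small enough, $\dM(G(\bar F(x)),x)$ is therefore less than the injectivity radius. Any continuous $f:\Sp^q\to\M\setminus Z$ is then homotopic in $\M$, along short geodesics, to $G\circ\bar F\circ f$. The latter map factors through $\R^n$ and is homotopic to a constant. Consequently every noncontractible map $\Sp^q\to\M$ meets $Z$.

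Fix a smooth noncontractible $f:\Sp^q\to\M$. For $a$ in a small ball $\mathcal A\subset\R^D$ about the origin, the maps $f_a=\Pi(f+a)$ are homotopic to $f$ and uniformly Lipschitz. Take an $h$-net of $\Sp^q$ with at most $Ch^{-q}$ points. If $f_a$ meets $B(x,2h)$, then $f_a(z)\in B(x,Ch)$ for a net point $z$. For a given $z$, this confines $f(z)+a$ to the part of a tubular neighborhood that lies over $B(x,Ch)$, which has Lebesgue measure at most $Ch^d$. So the set of $a$ for which $f_a$ meets $B(x,2h)$ has measure at most $Ch^{d-q}$.

Let $x_1,\dots,x_m$ be a maximal $2h$-separated subset of $Z$. The balls $B(x_l,2h)$ cover $Z$, so each $f_a$ meets one of them. Hence $|\mathcal A|\le Cmh^{d-q}$, and the balls $B(x_l,h)$ are as required.
\end{proof}

\begin{lem}\label{lem:lower}
Assume (D0) and (D1). If a linearization oscillates in codimension $\beta$ for $t$ in a nondegenerate interval, then $R_K\ge cK^{-\beta}$.
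\end{lem}

\begin{proof}
Restriction to a subinterval does not increase $R_K$, so after rescaling we may take the interval to be $\T$. Let $A$ be a large integer, $N=AK$ and $h=1/(AN)$. Fix $u\in[0,1)$ and put $t_i=(i-1+u)/N$ for $i=1,\dots,N$. At time $t_i$, select exactly $\lceil ch^{\beta-d}\rceil$ of the balls, call them $B_{il}$, and define
\[
W_i=\sum_l1\{X(t_i)\in B_{il}\}\big[L(t_i)-\E\{L(t_i)\mid X(t_i)\in B_{il}\}\big].
\]
This vector is bounded and has mean zero on each event $\{X(t_i)\in B_{il}\}$. By (D0) and the choice of the balls, $\E|W_i|\le Ch^\beta$ and
\begin{equation}\label{eq:diag}
\E L(t_i)W_i^\tp=\E W_iW_i^\tp,\qquad c_1h^\beta\le\E|W_i|^2\le C_1h^\beta.
\end{equation}
For $j\ne i$, condition (D1) shows that $x\mapsto\E\{L(t_j)\mid X(t_i)=x\}$ varies by at most $Ch/|t_i-t_j|$ on each $B_{il}$. Subtracting its value at the center of each ball gives
\begin{equation}\label{eq:off}
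\|\E L(t_j)W_i^\tp\|_F\le\frac{Ch^\beta}{A|i-j|}.
\end{equation}
None of these constants depends on $A$ or $u$.

Stack the $L(t_i)$, $L_K(t_i)$ and $W_i$ into vectors $\mathbf L,\mathbf L_K,\mathbf W\in\R^{nN}$. Since $\E\mathbf W=0$, the matrix $\E\mathbf L_K\mathbf W^\tp$ has rank at most $K$. Let $P$ be the orthogonal projection onto the complement of its column space. Write $\E\mathbf L\mathbf W^\tp=S_0+S_1$, where $S_0$ is the block diagonal part. By \eqref{eq:diag}, $S_0$ is positive semidefinite with norm at most $C_1h^\beta$, and by \eqref{eq:off}, $\|S_1\|_F\le CN^{1/2}h^\beta/A$. Hence
\[
\tr(PS_0)\ge(c_1N-C_1K)h^\beta,\qquad|\tr(PS_1)|\le(nN)^{1/2}\|S_1\|_F\le CNh^\beta/A.
\]
For a sufficiently large fixed $A$ we obtain
\[
\tfrac12c_1Nh^\beta\le\tr(P\,\E\mathbf L\mathbf W^\tp)=\E\,\mathbf W^\tp P(\mathbf L-\mathbf L_K)\le(C_1Nh^\beta)^{1/2}\big(\E|\mathbf L-\mathbf L_K|^2\big)^{1/2}.
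\]
Thus $N^{-1}\sum_i\E|L(t_i)-L_K(t_i)|^2\ge ch^\beta$. The integral of the left side over $u$ is $R_K$.
\end{proof}

\begin{lem}\label{lem:approx}
Assume (D0) and (S$_r$). Let $\delta\ge0$ be Lipschitz on $\T\times\M$, with $\vol\{\delta(t,\cdot)\le\rho\}\le C\rho^\beta$ for all $t$ and $\rho$. Let $F$ be bounded, and $C^r$ on $\{\delta>0\}$ with derivatives of order $j\le r$ bounded by $C\delta^{-j}$. Then on $[t-h,t+h]\cap\T$, the process $L$ differs from a polynomial of degree less than $r$ by at most
\[
w_h(t)=C\min\{1,h/\delta(t,X(t))\}^r.
\]
If $2r>\beta$, then $R_K\le CK^{-\beta}$.
\end{lem}

\begin{proof}
If $\delta(t,X(t))\ge C_0h$ for a large constant $C_0$, then $\delta(s,X(s))\ge\delta(t,X(t))/2$ on the interval, and the chain rule and Taylor's theorem apply. Otherwise use the zero polynomial. Summing over dyadic ranges of $\delta$ gives $\E w_h(t)^2\le Ch^\beta$ when $2r>\beta$. The piecewise polynomials on $N$ equal intervals form a space of dimension $nrN$, so $R_{nrN}\le CN^{-\beta}$.
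\end{proof}

\begin{lem}\label{lem:geo}
Let $\Omega_h(p,x)$ be the diameter in $\R^D$ of the set of initial velocities of minimizing geodesics $[0,1]\to\M$ that start within distance $h$ of $p$ and end within distance $h$ of $x$. For all $p,x_0\in\M$ and $0<h\le\rho$,
\[
\int_{B(x_0,\rho)}\Omega_h(p,x)\,dx\le Ch\rho^{d-1}.
\]
\end{lem}

\begin{proof}
By compactness it suffices to treat small $\rho$ and to work in a product chart. The function $u(p,x)=\dM^2(p,x)/2$ is Lipschitz and semiconcave, meaning that $C|(p,x)|^2-u$ is convex in the chart. Each minimizing geodesic $g$ from $p$ to $x$ yields the supergradient $(-\dot g(0),\dot g(1))$ of $u$ (Fathi \& Figalli, 2010, Appendix B). In particular $D^2u$ is a measure. Put $\sigma=|D^2u|+\mathrm{Leb}$.

At points of differentiability, running the geodesic backward gives $\partial_pu=\Theta(x,\partial_xu)$ for a smooth map $\Theta$, which is Lipschitz on the relevant compact set. By slicing along lines, for every coordinate $z$ we therefore have
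\[
|D_z\partial_pu|\le C(|D_z\partial_xu|+\mathrm{Leb}).
\]
Use this first for the coordinates of $x$, and then, with the symmetry of mixed derivatives, for those of $p$. It follows that
\[
\sigma\le C(|D_x^2u|+\mathrm{Leb})\le C(C\,\mathrm{Leb}-\Delta_xu),
\]
where the last step uses semiconcavity. Test this inequality against a product of cutoff functions of widths $h$ in $p$ and $\rho$ in $x$, and integrate by parts once in $x$. As $\partial_xu$ is bounded, for each fixed $C'$ we get
\begin{equation}\label{eq:sigma}
\sigma\big(B(p,C'h)\times B(x_0,C'\rho)\big)\le Ch^d\rho^{d-1}.
\end{equation}

Let $f$ be convex on a ball $B_{3h}\subset\R^{2d}$. Two applications of the Poincar\'e inequality give an affine function $l$ such that the average of $|f-l|$ over $B_{3h}$ is at most $Ch^{2-2d}|D^2f|(B_{3h})$. The Lipschitz constant of the convex function $f-l$ near the closed ball $B_h$ is at most $C/h$ times this average (Evans \& Gariepy, 1992, Section 6.3). So the subgradients of $f$ on $B_h$ form a set of diameter at most $Ch^{1-2d}|D^2f|(B_{3h})$. Applied to $C|(p,x)|^2-u$, this gives
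\[
\Omega_h(p,x)\le Ch^{1-2d}\sigma\big(B(p,Ch)\times B(x,Ch)\big).
\]
Integrating over $x\in B(x_0,\rho)$ and using Fubini's theorem and \eqref{eq:sigma} yields the bound $Ch^{1-2d}\cdot h^d\cdot h^d\rho^{d-1}$.
\end{proof}

\begin{lem}\label{lem:weyl}
Let $L$ be a bounded measurable process in $\R^D$, and let $\beta\ge1$ and $r>\beta/2$ be integers. Assume the following.
\begin{itemize}
\item[\rm(W1)] On $[t-h,t+h]\cap\T$, $L$ differs from a polynomial of degree less than $r$ by at most $w_h(t)$, where
\[
\E w_h(s)w_h(t)\le Ch^\beta(1+|s-t|/h)^{-1}.
\]
\item[\rm(W2)] There is a bounded function $J$ with positive semidefinite matrix values such that, for all bounded, compactly supported $\psi_1,\psi_2$ orthogonal to polynomials of degree less than $r$,
\[
h^{-\beta}\,\E L_{t,h}(\psi_1)L_{t,h}(\psi_2)^\tp\to Q(\psi_1,\psi_2)J(t)
\]
in measure on $(0,1)$ as $h\to0$, where $Q(\psi_1,\psi_2)=(2\pi)^{-1}\int\hat\psi_1\overline{\hat\psi_2}\,|\omega|^{-\beta-1}d\omega$.
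\end{itemize}
Then $k^{\beta+1}\lambda_k\to b^{\beta+1}$, where $b=\pi^{-1}\int_\T\tr(J(t)^{1/(\beta+1)})\,dt$.
\end{lem}

\begin{proof}
All polynomials in this proof have degree less than $r$. Centering is a perturbation of rank at most one, so we may take the $\lambda_k$ to be the eigenvalues of $S=\E(L\otimes L)$.

For a positive trace class operator $T$, let $\Phi_\lambda(T)=\sum_k\min\{\lambda_k(T),\lambda\}$. This is the minimum of $\lambda\dim W+\tr(T|_{W^\perp})$ over finite-dimensional subspaces $W$, where $T|_V$ denotes the compression to $V$. Together with eigenvalue interlacing, this gives, for any orthogonal decomposition $V\oplus V_1\oplus V_2$ of the space,
\begin{equation}\label{eq:sand}
0\le\Phi_\lambda(T)-\Phi_\lambda(T|_V)\le\lambda\dim V_1+\tr(T|_{V_2}).
\end{equation}
By Lidskii's inequality, $\Phi_\lambda$ is $1$-Lipschitz in the trace norm.

\emph{The limiting form.} Let $Q_\ell$ be the operator defined by $Q$ on the orthogonal complement of the polynomials in $L^2[0,\ell]$. By scaling, its eigenvalues are $\ell^{\beta+1}\nu_j$, where the $\nu_j$ are those of $Q_1$. By Widom (1963), the convolution operator on $[0,1]$ with symbol $\min(1,|\omega|^{-\beta-1})$ has eigenvalues asymptotic to $(\pi j)^{-\beta-1}$. Compression to a subspace of finite codimension preserves this.

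The compressed operator differs from $Q_1$ only through frequencies $|\omega|\le1$. After projecting out the polynomials, $e^{i\omega u}$ and all its derivatives in $u$ are $O(|\omega|^r)$ there. As $2r>\beta$, the difference has a $C^\infty$ kernel, and its eigenvalues decay faster than any power. Hence $\nu_j\sim(\pi j)^{-\beta-1}$, and as $\ell\to\infty$,
\begin{equation}\label{eq:model}
\ell^{-1}\Phi_1(aQ_\ell)\to\int_0^\infty\min\{1,a(\pi x)^{-\beta-1}\}\,dx=\frac{\beta+1}{\pi\beta}\,a^{1/(\beta+1)},
\end{equation}
boundedly for $a$ in bounded subsets of $[0,\infty)$.

\emph{Removal of low and high frequencies.} Put $\lambda=h^{\beta+1}$. Fix an integer $A\ge2$, a multiple $\ell$ of $A$, and $u\in[0,1)$. The intervals between consecutive points of $\ell h(u+\mathbb Z)$ that lie in $\T$ will be called blocks. At most two end intervals remain. Divide each block into coarse cells of length $Ah$, and these into fine cells of length $h/A$.

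Let $V$ consist of the functions that vanish off the blocks, are polynomial on each fine cell, and are orthogonal to polynomials on each coarse cell. Let $V_1$ consist of the functions that are polynomial on each coarse cell and end interval. The remaining space $V_2$ consists of the functions orthogonal to polynomials on each fine cell and end interval. By (W1), $\tr(S|_{V_2})\le C(h/A)^\beta+C(\ell h)^{\beta+1}$. So \eqref{eq:sand} gives, uniformly in $u$,
\[
0\le\Phi_\lambda(S)-\Phi_\lambda(S|_V)\le Ch^\beta/A+o(h^\beta).
\]

\emph{Decoupling of blocks.} Choose an orthonormal basis of $V$ by translating and scaling a fixed basis on one coarse cell. Write $C_A$ for constants that may depend on $A$ but not on $\ell$. Then $\dim V\le C_A/h$. By (W1), the entries of $S|_V$ between coarse cells $i$ and $j$ are at most $C_Ah^{\beta+1}/(1+|i-j|)$ in absolute value.

The sum of $(1+|i-j|)^{-2}$ over pairs in different blocks is at most $C(\ell h)^{-1}\log\ell$. The trace norm is at most $(\dim V)^{1/2}$ times the Frobenius norm. Deleting the entries between different blocks therefore changes $\Phi_\lambda(S|_V)$ by at most $C_Ah^\beta(\ell^{-1}\log\ell)^{1/2}$.

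\emph{Passage to the limit.} Divide the matrix of the block starting at $t$ by $h^{\beta+1}$. The result is bounded by (W1). By (W2) it converges in measure to $Q_{\ell,A}\otimes J(t)$, where $Q_{\ell,A}$ is the corresponding finite-dimensional compression of $Q_\ell$. Averaging over $u$ turns the sum over blocks into $(\ell h)^{-1}$ times an integral over $t$. Hence
\[
\limsup_{h\to0}\Big|h^{-\beta}\Phi_\lambda(S)-\frac1\ell\int_\T\Phi_1(Q_{\ell,A}\otimes J(t))\,dt\Big|\le\frac CA+C_A\Big(\frac{\log\ell}\ell\Big)^{1/2}.
\]
We now apply \eqref{eq:sand} to $Q_\ell\otimes J(t)$. The coarse polynomials have dimension at most $C\ell/A$, and each of the $\ell A$ fine cells contributes the trace $A^{-\beta-1}\tr Q_1\tr J(t)$. Replacing $Q_{\ell,A}$ by $Q_\ell$ in the last display thus costs at most $C/A$.

Let $\ell\to\infty$, use \eqref{eq:model}, and then let $A\to\infty$. We obtain
\[
\lambda^{-\beta/(\beta+1)}\Phi_\lambda(S)\to\frac{\beta+1}\beta\,b\qquad(\lambda\to0).
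\]
Finally, $\Phi_\lambda(S)=\int_0^\lambda\#\{k:\lambda_k>x\}\,dx$ has a monotone integrand. Taking difference quotients gives $\lambda^{1/(\beta+1)}\#\{k:\lambda_k>\lambda\}\to b$, which is equivalent to the claim.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

\textsc{Batson, J., Haaf, C. G., Kahn, Y. \& Roberts, D. A.} (2021). Topological obstructions to autoencoding. \textit{Journal of High Energy Physics} \textbf{2021}(4), 280.

\textsc{Bethuel, F.} (1991). The approximation problem for Sobolev maps between two manifolds. \textit{Acta Mathematica} \textbf{167}, 153--206.

\textsc{Birman, M. S. \& Solomyak, M. Z.} (1970). Asymptotic behavior of the spectrum of weakly polar integral operators. \textit{Mathematics of the USSR-Izvestiya} \textbf{4}, 1151--1168.

\textsc{Brezis, H. \& Nirenberg, L.} (1995). Degree theory and BMO. Part I: Compact manifolds without boundaries. \textit{Selecta Mathematica} \textbf{1}, 197--263.

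\textsc{Chang, X. \& Hu, Q.} (2026). Manifold-valued functional data analysis: Estimation and minimax rates. \textit{arXiv:2612.00697}.

\textsc{Cohen, A. \& d'Ales, J.-P.} (1997). Nonlinear approximation of random functions. \textit{SIAM Journal on Applied Mathematics} \textbf{57}, 518--540.

\textsc{Dai, X., Lin, Z. \& M\"uller, H.-G.} (2018). Modeling longitudinal data on Riemannian manifolds. \textit{arXiv:1812.04774}.

\textsc{Dai, X. \& M\"uller, H.-G.} (2018). Principal component analysis for functional data on Riemannian manifolds and spheres. \textit{The Annals of Statistics} \textbf{46}, 3334--3361.

\textsc{Evans, L. C. \& Gariepy, R. F.} (1992). \textit{Measure Theory and Fine Properties of Functions}. Boca Raton: CRC Press.

\textsc{Fathi, A. \& Figalli, A.} (2010). Optimal transportation on non-compact manifolds. \textit{Israel Journal of Mathematics} \textbf{175}, 1--59.

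\textsc{Federer, H. \& Fleming, W. H.} (1960). Normal and integral currents. \textit{Annals of Mathematics} \textbf{72}, 458--520.

\textsc{H\"ormander, L.} (1983). \textit{The Analysis of Linear Partial Differential Operators I}. Berlin: Springer.

\textsc{Itoh, J. \& Kiyohara, K.} (2004). The cut loci and the conjugate loci on ellipsoids. \textit{Manuscripta Mathematica} \textbf{114}, 247--264.

\textsc{Jupp, P. E. \& Kent, J. T.} (1987). Fitting smooth paths to spherical data. \textit{Applied Statistics} \textbf{36}, 34--46.

\textsc{Kvalheim, M. D. \& Sontag, E. D.} (2024). Why should autoencoders work? \textit{Transactions on Machine Learning Research}. arXiv:2310.02250.

\textsc{Lin, Z. \& Yao, F.} (2019). Intrinsic Riemannian functional data analysis. \textit{The Annals of Statistics} \textbf{47}, 3533--3577.

\textsc{Shao, L., Lin, Z. \& Yao, F.} (2022). Intrinsic Riemannian functional data analysis for sparse longitudinal observations. \textit{The Annals of Statistics} \textbf{50}, 1696--1721.

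\textsc{Van Vleck, J. H. \& Middleton, D.} (1966). The spectrum of clipped noise. \textit{Proceedings of the IEEE} \textbf{54}, 2--19.

\textsc{Widom, H.} (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \textit{Transactions of the American Mathematical Society} \textbf{109}, 278--295.

\textsc{Yao, F., M\"uller, H.-G. \& Wang, J.-L.} (2005). Functional data analysis for sparse longitudinal data. \textit{Journal of the American Statistical Association} \textbf{100}, 577--590.

\textsc{Zhang, X. \& Wang, J.-L.} (2016). From sparse to dense functional data and beyond. \textit{The Annals of Statistics} \textbf{44}, 2281--2321.

\textsc{Zhou, Y., Barnes, C., Lu, J., Yang, J. \& Li, H.} (2019). On the continuity of rotation representations in neural networks. In \textit{Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition}.
\par}

\end{document}
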